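\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\At}{\widetilde{A}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}
\title{On Sharp Transient Exponents in Online Regulation of Noiseless Multi-Input Regularizable Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A regulator started on an unknown unstable plant cannot prevent the state from growing at first. In this paper, we quantify this growth for noiseless regularizable linear systems with a known input matrix of rank $m\ge2$, in the worst case over all state dimensions. Let $\mu$ bound the norm of the part of the unknown state matrix that maps into the range of the input, and fix $m$ and a geometric decay bound for the remaining part. First, we replace the trajectory-dependent estimate of Talebi, Alemzadeh, Rahimi and Mesbahi for Data-Guided Regulation (DGR) by an a priori, dimension-free bound, and show that its leading exponent is sharp. As $\mu\to\infty$, the worst-case peak of DGR is $\mu^{(1+o(1))\log\log\mu/\log\rho_m}$, where $\rho_m>1$ solves $\rho^m=\rho+1$. Next, we show that the best worst-case peak over all causal regulators, randomized ones included, is $\mu^{(m+o(1))\log\log\mu/\log\log\log\mu}$. It is attained by adding to DGR a deterministic probing signal that uses the prior bounds on the plant.
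\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{tabilizing} an unknown plant from a single trajectory requires acting before the plant has been identified. In safety-critical applications, the largest excursion of the state during this period matters as much as eventual convergence. One would like to bound it before the loop is closed, and to know how much of it is unavoidable.

Existing guarantees typically depend on the state dimension $n$. Projection-based adaptive control gives exponential bounds whose constants depend on the parameter set \cite{miller}. For fully actuated plants, worst-case bounds appear in \cite{hodoyle}, and an $\ell_2$-gain exponential in $n\log n$ in \cite{cghm}. Chen and Hazan \cite{chenhazan} showed that a cost exponential in $n$ cannot be avoided for such plants. Selecting models consistent with the data yields guarantees for more general plants \cite{hldy,yhw}, and learning only the $k$ unstable modes gives a peak of $2^{O(k\log n)}$ under spectral assumptions \cite{hwq,znq}. Recently, Ho \cite{ho} found the exact minimax peak for a scalar plant with bounded disturbances, where certainty-equivalent deadbeat control is optimal. These works allow disturbances or an unknown input matrix, neither of which is considered here.

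The closest work is that of Talebi, Alemzadeh, Rahimi and Mesbahi \cite{talebi}. They called a pair $(A,B)$ \emph{regularizable} when the part of $A$ that the input cannot cancel is Schur stable, and proposed Data-Guided Regulation (DGR), which needs only $B$; see \cite{rahimi} for a nonlinear extension. Their main theorem bounds the state by a recursion whose coefficients are read off the trajectory itself. They derive trajectory-independent bounds from it under further algebraic conditions on $(A,B)$. If $\mu$ denotes the norm of the cancellable part of $A$, the recursion can be as large as $2^{\mu^2/4}$.

Our contributions, all for noiseless dynamics with known $B$ of rank $m$, are as follows. (1) For every regularizable pair, we bound the DGR state at time $t$ by a geometrically decaying factor times a power of $t\mu$ with exponent $O(m\log t)$, independently of $n$ (Theorem~\ref{thm:dgr}). (2) For fixed $m\ge2$ and a fixed decay bound, we find the leading exponent of the worst-case peak of DGR as $\mu\to\infty$ (Corollary~\ref{cor:peak}). It is governed by the root $\rho_m>1$ of
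\[
\rho^m=\rho+1,
\]
which is the golden ratio for two inputs. (3) In the same regime, we find the leading exponent of the minimax peak over all causal regulators (Theorem~\ref{thm:minimax}). It is smaller than that of DGR by an unbounded factor. We are not aware of earlier matching bounds for either multi-input problem.

We fix notation in \S\ref{sec:math} and state the problem in \S\ref{sec:setup}. In \S\ref{sec:hist} we remove the plant and its dimension from the analysis. DGR is studied in \S\ref{sec:dgr} and general regulators in \S\ref{sec:minimax}, and \S\ref{sec:concl} concludes.

\section{Mathematical Preliminaries}\label{sec:math}

We write $\Ran(B)$ for the range of a matrix, $B^\dagger$ for its pseudoinverse, and $\Pi_{\mathcal W}$ for the orthogonal projection onto a subspace $\mathcal W$. Unmarked norms are Euclidean or operator norms, unmarked logarithms are natural, and $x_+=\max\{x,0\}$. The volume $\vol(\cdot)$ of a list of vectors is the square root of its Gram determinant. Equivalently, it is the product of the norms of its Gram--Schmidt residuals.

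For a series $p=\sum_kp_k\lambda^k$ with scalar or vector coefficients, $[p]_t$ is its truncation to degree at most $t$. For polynomials, $\|p\|_1=\sum_k\|p_k\|$ and $\|p\|_2^2=\sum_k\|p_k\|^2$. If $c$ is scalar, then $\|cp\|_1\le\|c\|_1\|p\|_1$. The Mahler measure $\mathcal M_r(\varphi)$ of a scalar polynomial is the geometric mean of $|\varphi|$ on the circle $|\lambda|=r$. It is multiplicative, and if $\deg\varphi\le t$ then \cite{mahler}
\begin{equation}\label{eq:mahler}
|\varphi_s|\,r^s\le\binom ts\mathcal M_r(\varphi),\qquad 0\le s\le t .
\end{equation}

\section{Problem Setup}\label{sec:setup}

Consider the system
\[
x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\R^n,
\]
where the state is measured exactly, $A$ is unknown, and $B$ is known and has rank $m$. Put $\At=\Pi_{\Ran(B)^\perp}A$ and $\Bt=\Pi_{\Ran(B)}A$. The pair $(A,B)$ is regularizable if $\At$ is Schur stable.

Let $\mathcal X_{t-1}$ and $\mathcal Y_t$ have the columns $x_s$ and $x_{s+1}-Bu_s$, respectively, for $0\le s<t$. Given an input penalty $\alpha\ge0$, DGR \cite{talebi} applies $u_0=0$ and
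\[
u_t=-G_\alpha\mathcal Y_t\mathcal X_{t-1}^\dagger x_t,\qquad G_\alpha=(\alpha I+B^\top B)^\dagger B^\top .
\]
Let $z_0=x_0$ and $z_t=\Pi_{\Ran(\mathcal X_{t-1})^\perp}x_t$. Since $\mathcal Y_t=A\mathcal X_{t-1}$, the closed loop is
\begin{equation}\label{eq:loop}
x_{t+1}=\At_\alpha x_t+\Bt_\alpha z_t,\qquad \Bt_\alpha=BG_\alpha A,\quad \At_\alpha=A-\Bt_\alpha ,
\end{equation}
with $\At_0=\At$ and $\Bt_0=\Bt$. For $\alpha=0$, the main theorem of \cite{talebi} reads $\|x_t\|\le L_t\|x_0\|$, where
\begin{equation}\label{eq:old}
L_1=\|A\bar z_0\|,\qquad L_{t+1}=\|\At^tA\bar z_0\|+\sum_{r=1}^t\|\At^{t-r}\Bt\bar z_r\|L_r ,
\end{equation}
and $\bar z_r=z_r/\|z_r\|$ (or $0$ if $z_r=0$). The next example shows how much this recursion can lose.

\begin{example}\label{ex:shift}
Let $b$ be the first coordinate vector of $\R^n$, $S$ the downward shift, $\mathbf 1$ the all-ones vector, and $0<\gamma<1$. Take $A=\gamma S+2b\mathbf 1^\top$ and $B=x_0=b$. Then $\At=\gamma S$, $\mu:=\|\Bt\|=2\sqrt n$, and $z_t=\gamma^tS^tb$. Hence $L_1\ge2$ and $L_{t+1}\ge2L_t$ for $t<n$, so $L_n\ge2^{\mu^2/4}$. The state itself satisfies $\|x_t\|^2\le\gamma^{2t}+4t\gamma^{2t-2}$.
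\end{example}

\begin{definition}
Fix $m$, $\kappa\ge1$ and $0<\gamma<1$. The class $\mathcal C(\mu)$ consists of all pairs $(A,B)$, of any state dimension, with
\[
\operatorname{rank}B=m,\qquad \|\Bt\|\le\mu,\qquad \|\At^k\|\le\kappa\gamma^k\quad(k\ge0).
\]
A \emph{regulator} is a measurable causal rule for choosing $u_t$. It may be randomized, and may use $B,\kappa,\gamma,\mu$. Its \emph{worst-case peak} is the supremum of $\mathbb E\sup_t\|x_t\|/\|x_0\|$ over $\mathcal C(\mu)$ and $x_0\ne0$. We write $\mathcal P_{\rm DGR}(\mu)$ for the worst-case peak of DGR with $\alpha=0$, and $\mathcal P_*(\mu)$ for the infimum over all regulators.
\end{definition}

Every regularizable pair lies in such a class. Throughout,
\[
M=\max\{1,\kappa\mu/\gamma\},
\]
and the constants and rates in $O(\cdot)$ and $o(\cdot)$ depend only on $m,\kappa,\gamma$. In proving upper bounds, we scale so that $\|x_0\|=1$ and identify $\Ran(B)$ isometrically with $\R^m$.

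\section{Histories of Regularizable Systems}\label{sec:hist}

In this section, we compare the state with a vector that records everything injected through $\Ran(B)$. Consider finitely supported sequences of blocks in $\R\oplus\R^m$, indexed by a \emph{depth} $k\ge0$. We call the scalar part of a block its \emph{marker}, and the rest its \emph{input entry}. Let $S$ increase all depths by one, and let $\iota$ place a vector of $\R^m$ in the input entry at depth $0$.

\begin{definition}
Given $e=\sum_{t\ge1}e_t\lambda^t$ with $e_t\in\R^m$, its \emph{histories} are the unit marker $h_0$ at depth $0$ and $h_t=Sh_{t-1}+\iota e_t$. We set
\[
\zeta_t=\operatorname{dist}(h_t,\spn\{h_0,\dots,h_{t-1}\}),\qquad V_t=\vol(h_0,\dots,h_{t-1})=\zeta_0\cdots\zeta_{t-1},\qquad V_0=1 .
\]
\end{definition}

Reading off the entries of $\sum_{k\le t}c_kh_{t-k}$ gives
\begin{equation}\label{eq:zeta}
\zeta_t^2=\min_{c(0)=1}\big(\|[c]_t\|_2^2+\|[ce]_t\|_2^2\big),
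\end{equation}
where $c$ is scalar. In particular, $1=\zeta_0\le\zeta_1\le\cdots$.

\begin{lemma}\label{lem:lift}
Suppose that $\|x_0\|=1$ and $x_t=Fx_{t-1}+\gamma^te_t$, where $e_t\in\Ran(B)$ and $\|F^k\|\le\kappa\gamma^k$ for all $k$. Then for every scalar series $c$ with $c(0)=1$,
\[
\|x_t\|\le\kappa\gamma^t\big(1+\|[e]_t\|_1\big),\qquad \|z_t\|\le\kappa\gamma^t\big(\|[c]_t\|_1+\|[ce]_t\|_1\big).
\]
In particular, $\|z_t\|\le\kappa\gamma^t\sqrt{2(t+1)}\,\zeta_t$.
\end{lemma}

\begin{proof}
With $\bar F=F/\gamma$, unrolling the recursion gives
\[
\sum_{k=0}^tc_k\gamma^{k-t}x_{t-k}=\sum_{k=0}^t\bar F^{\,t-k}\big(c_kx_0+(ce)_k\big).
\]
The left side equals $\gamma^{-t}x_t$ when $c=1$, and always has norm at least $\gamma^{-t}\|z_t\|$. The last claim follows from \eqref{eq:zeta} and the Cauchy--Schwarz inequality.
\end{proof}

Next, we measure how well past histories cover the small depths. The quantity below is a weighted variant of the log-determinant potential of least-squares theory \cite{laiwei}. Fix $\Lambda\ge4$. For a finitely supported sequence $E=(E_k)_{k\ge0}$ of nonnegative numbers, let $D_E$ multiply the input entry at depth $k$ by $\Lambda^{-E_k}$ and leave the markers unchanged. Define
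\[
\Phi_t(E)=\log_\Lambda\frac{V_t}{\vol(D_Eh_0,\dots,D_Eh_{t-1})},
\]
and let $\mathbf 1_d$ be the indicator of the depths $k<d$.

\begin{lemma}\label{lem:pot}
The following hold.
\begin{enumerate}
\item[(i)] $\Phi_t$ is concave and nondecreasing in $E$, and $0\le\Phi_t(E)\le m\sum_kE_k$.
\item[(ii)] $\Phi_{t+1}(E)-\Phi_t(E)\ge(\log_\Lambda\zeta_t-\log_\Lambda\|D_Eh_t\|)_+$.
\item[(iii)] If $0\le d\le t$, $Q\ge0$ and $\sum_{s<t}\|h_s\|^2\le\Lambda^{2Q}$, then
$\Phi_t(Q\mathbf 1_d)\ge\sum_{s=t-d}^{t-1}\log_\Lambda\zeta_s-1$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the Cauchy--Binet formula, $\Lambda^{-2\Phi_t(E)}$ is a fixed convex combination of terms $\Lambda^{-2\sum_kn_kE_k}$ with $0\le n_k\le m$. Such a sum is log-convex, and (i) follows.

The increment in (ii) is $\log_\Lambda(\zeta_t/\zeta_t')$, where $\zeta'_t$ is the Gram--Schmidt residual norm of $D_Eh_t$. We have $\zeta'_t\le\|D_Eh_t\|$, and also $\zeta'_t\le\zeta_t$ because $D_E$ is a contraction.

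For (iii), split the matrix $D_{Q\mathbf 1_d}(h_0\ \cdots\ h_{t-1})$ into the input rows of depth less than $d$, denoted by $Y$, and the remaining rows, denoted by $X$. The Frobenius norm of $Y$ is at most $1$, and the markers give $X^\top X\succeq I$. Hence
\[
\det(X^\top X+Y^\top Y)\le\exp(1)\det(X^\top X).
\]
The first $d$ columns of $X$ are unit markers orthogonal to the others, which are $S^dh_0,\dots,S^dh_{t-d-1}$. Thus $\det(X^\top X)=V_{t-d}^2$, and (iii) follows.
\end{proof}

\section{Analysis of DGR}\label{sec:dgr}

\subsection{Bounding the State Trajectories}

Our first result covers every $\alpha\ge0$ and every initial state. When $\alpha=0$ it applies to every regularizable pair with some $\gamma<1$.

\begin{theorem}\label{thm:dgr}
For each $m\ge1$ there is a nondecreasing function $\nu_m$ with the following property. Suppose that $\operatorname{rank}B=m$, $\|\Bt_\alpha\|\le\mu$, and $\|\At_\alpha^k\|\le\kappa\gamma^k$ for all $k\ge0$, where $\gamma>0$. Then DGR satisfies, for all $T\ge1$,
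\[
\|x_T\|\le\kappa\gamma^T\big(2(T+1)M\big)^{\nu_m(T)}\|x_0\| .
\]
One has $\nu_m(T)\le2m\log_2T+8$ for all $T$. For each fixed $m\ge2$, as $T\to\infty$,
\[
\nu_m(T)\le\frac{\log T}{\log\rho_m}+O(\log\log T).
\]
\end{theorem}

\begin{proof}
\emph{Step 1: Levels.} Put $\Lambda=2(T+1)M$. Let $e_t=\gamma^{-t}\Bt_\alpha z_{t-1}$ for $1\le t\le T$, and $e_t=0$ afterwards. Define
\[
N_t=\log_\Lambda\zeta_{\min\{t,T\}},\qquad N=N_T .
\]
By \eqref{eq:loop} and Lemma~\ref{lem:lift},
\begin{equation}\label{eq:step}
\|e_{t+1}\|\le\Lambda^{N_t+1}/\sqrt{T+1}.
\end{equation}
Each history has one unit marker and at most $T$ nonzero input entries, so $\|h_{t+1}\|\le\Lambda^{N_t+1}$. It follows that $N_{t+1}\le N_t+1$, that $N\le T$, and that $\|x_T\|\le\kappa\gamma^T\Lambda^{N+2}$. It therefore suffices to bound $N+2$ in terms of $m$ and $T$. We may assume $N>1$.

For real $\ell\ge0$, let $\tau(\ell)=\min\{t:N_t>\ell\}$, with $\tau(\ell)=\infty$ for $\ell\ge N$. Define the gap $g(\ell)=\tau(\ell+1)-\tau(\ell)$ for $\ell<N-1$, and $g(\ell)=\infty$ otherwise. Then
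\begin{equation}\label{eq:gaps}
g(\ell)\ge1,\qquad \int_0^{N-1}g(\ell)\,d\ell=\int_{N-1}^N\tau(\ell)\,d\ell-\int_0^1\tau(\ell)\,d\ell\le T .
\end{equation}

\emph{Step 2: An inequality at each scale.} Fix $\theta\in(0,1)$. Put $p_i=(1-\theta)\theta^i$ for $i\ge0$, and $\bar p=\sum_iip_i=\theta/(1-\theta)$. For a scale $y\ge1$, set
\[
d_i=\lfloor y\theta^i\rfloor,\qquad E=\sum_{i\ge0}\mathbf 1_{d_i}.
\]
Then $\sum_kE_k\le y/(1-\theta)$, and $E_k=i$ implies $k\ge d_i$. By \eqref{eq:step}, $\|D_Eh_t\|\le\Lambda^{1+\Psi_t}$ for $t\ge1$, where
\[
\Psi_t=\max_{0\le k<t}(N_{t-k-1}-E_k)_+ .
\]
Fix $0\le\ell_0<N-1$. Summing Lemma~\ref{lem:pot}(ii) over $t\ge\tau(\ell_0+1)$ and using Lemma~\ref{lem:pot}(i) gives
\begin{equation}\label{eq:budget}
\int_{\ell_0}^{N-1}\#\{t:\Psi_t\le\ell<N_t-1\}\,d\ell\le\frac{my}{1-\theta}-\Phi_{\tau(\ell_0+1)}(E).
\end{equation}

Every integer $t$ with $\tau(\ell+1)\le t\le\min_i(\tau(\ell+i)+d_i)$ is counted here. Indeed, if $E_k=i$, then $t-k-1<\tau(\ell+i)$, and so $N_{t-k-1}-E_k\le\ell$. The count is therefore at least $(G-g(\ell))_+$, where
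\[
G=\min_{i\ge0}\big(\tau(\ell+i)-\tau(\ell)+y\theta^i\big)
=\min_{i\ge0}\Big(\sum_{j<i}g(\ell+j)+\sum_{j\ge i}p_jy\Big)\ge\sum_{j\ge0}\min\{g(\ell+j),p_jy\}.
\]
Since $G\le y$, the count is also at least $G-\min\{g(\ell),y\}$. Define
\[
\psi(g,y)=\sum_{i\ge0}\min\{g,p_iy\}-\min\{g,y\},\qquad
\mathcal B(\ell_0,y)=\sum_{i\ge0}\int_{\ell_0}^{\ell_0+i}\min\{g(\ell),p_iy\}\,d\ell ,
\]
and note that $\mathcal B(\ell_0,y)\le\bar py$. Insert the lower bound on the count into \eqref{eq:budget}, and shift the integration variable by $j$ in the $j$th term. The intervals $[N-1,N-1+j]$, on which $g=\infty$, contribute $\bar py$ in total. We obtain
\begin{equation}\label{eq:key}
\int_{\ell_0}^{N-1}\psi(g(\ell),y)\,d\ell\le\frac{m-\theta}{1-\theta}\,y+\mathcal B(\ell_0,y)-\Phi_{\tau(\ell_0+1)}(E).
\end{equation}

\emph{Step 3: Integration over scales.} The function $\psi$ is the sum of the nonnegative terms $\min\{g,p_iy\}-p_i\min\{g,y\}$. The $i$th term has integral $p_i\log(1/p_i)$ against $dy/y^2$. Thus, whatever the length $g$ of a gap,
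\[
\int_0^\infty\psi(g,y)\frac{dy}{y^2}=H:=\sum_ip_i\log\frac1{p_i}=\log\frac1{1-\theta}+\bar p\log\frac1\theta .
\]
Moreover, $\psi(g,y)=0$ for $y\le g$, and $\psi(g,y)\le\sum_i\sqrt{gp_iy}\le2\sqrt{gy/(1-\theta)}$. By \eqref{eq:gaps}, $\int_0^{N-1}\sqrt{g(\ell)}\,d\ell\le\sqrt{NT}$. Hence
\begin{equation}\label{eq:entropy}
\int_1^{NT}\int_{\ell_0}^{N-1}\psi(g(\ell),y)\,d\ell\,\frac{dy}{y^2}\ge(N-1-\ell_0)H-\frac4{\sqrt{1-\theta}} .
\end{equation}
Take $\theta=1/2$ and $\ell_0=0$. Then $H=2\log2$ and the right side of \eqref{eq:key} is at most $2my$. Since $NT\le T^2$, we get $2(N-1)\log2\le4m\log T+4\sqrt2$. This proves $N+2\le2m\log_2T+8$.

\emph{Step 4: The sharp constant.} Let $m\ge2$ and $\theta=\rho_m/(1+\rho_m)$. Then $1-\theta=\rho_m^{-m}$ and $\bar p=\rho_m$, so
\begin{equation}\label{eq:H}
H=\big(m+(m-1)\rho_m\big)\log\rho_m=\frac{m-\theta}{1-\theta}\log\rho_m .
\end{equation}
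It remains to control $\mathcal B$. Let $T$ be large, and let $K$ be the least integer with $\theta^K\le1/\log T$, so that $K=O(\log\log T)$. We may assume $N>2K+1$. Let $g^*=g(\ell^*)$ be the maximum of the integer-valued function $g$ on $[K,2K]$. Write
\[
\mathcal E(y)=\int_{2K}^{N-1}\psi(g(\ell),y)\,d\ell-\frac{m-\theta}{1-\theta}\,y .
\]

Suppose first that $1\le y\le g^*$. Put $t=\tau(\ell^*+1)\le T$ and $Q=\lceil\ell^*\rceil+3$. We have $\|h_s\|\le\Lambda^{\ell^*+2}$ for $s<t$, and $N_s>\ell^*$ for $t-g^*\le s<t$. As $d_i\le g^*$, Lemma~\ref{lem:pot}(iii) gives $\Phi_t(Q\mathbf 1_{d_i})\ge\ell^*d_i-1$. By monotonicity in time, and by monotonicity and concavity in $E$,
\[
\Phi_{\tau(2K+1)}(E)\ge\frac1Q\sum_{i<Q}\Phi_t(Q\mathbf 1_{d_i})
\ge\Big(1-\frac4K\Big)\frac{1-\theta^K}{1-\theta}\,y-Q-1\ge\bar py-O(K).
\]
The last step holds once $(1-4/K)(1-\theta^K)\ge\theta$. Now \eqref{eq:key} with $\ell_0=2K$ gives $\mathcal E(y)\le O(K)$.

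Suppose next that $y>g^*$. Use \eqref{eq:key} with $\ell_0=K$, together with $\psi\ge0$ and $\Phi\ge0$. Splitting $\mathcal B$ at $i=K$ gives
\[
\mathcal E(y)\le\mathcal B(K,y)\le\min\{K^2g^*,\bar py\}+y\sum_{i>K}ip_i\le\min\{K^2g^*,\bar py\}+O(Ky/\log T).
\]
The minimum has integral at most $2\bar p\log K+1$ against $dy/y^2$ on $(g^*,\infty)$.

The two cases give $\int_1^{NT}\mathcal E(y)\,dy/y^2\le O(K)$. By \eqref{eq:entropy} with $\ell_0=2K$ and by \eqref{eq:H},
\[
N\le\frac{\log(NT)}{\log\rho_m}+O(K).
\]
Step 3 shows that $\log N=O(\log\log T)$, which completes the proof.
\end{proof}

\begin{remark}
The recursion \eqref{eq:old} is evaluated along the actual trajectory, so it can be the smaller bound on a particular instance. Theorem~\ref{thm:dgr} improves the worst case over $\mathcal C(\mu)$, and it requires no trajectory.
\end{remark}

\subsection{Tightness of the Bound}

We now build plants whose gaps grow at the rate $\rho_m$. The construction is a product of elementary delay factors, like those of the generalized Schur algorithm \cite{ks}.

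\begin{proposition}\label{prop:tight}
Let $m\ge2$. For all large $\mu$, there are a pair in $\mathcal C(\mu)$ with $n=O(\log\mu)$ and a unit initial state for which DGR with $\alpha=0$ has peak at least $\mu^{\log\log\mu/\log\rho_m-O(1)}$.
\end{proposition}

\begin{proof}
Set $g_j=0$ for $j<0$, and for $j\ge0$ define
\[
g_j=1+\sum_{l\ge1}g_{j+1-lm},\qquad \tau_j=\sum_{i<j}g_i .
\]
By induction, $(g_j)$ is nondecreasing. Also $g_j\le2$ for $j<m$, and $g_j=g_{j-m+1}+g_{j-m}$ for $j\ge m$. Hence $g_j\le2\rho_m^j$. Put
\[
J=\lfloor\log\log\mu/\log\rho_m\rfloor,\qquad T=\tau_J=O(\log\mu),\qquad L=\mu/(2^{J+1}\sqrt T).
\]
Let $b_j$ be the coordinate vectors of $\R^m$, indexed modulo $m$, and define
\[
D_j=b_jb_j^\top+\lambda^{g_j}(I-b_jb_j^\top),\qquad U_j=I+L^{-1}b_jb_{j+1}^\top,
\]
\[
f^{(J)}=L^Jb_J,\qquad f^{(j)}=D_jU_jf^{(j+1)},\qquad f=f^{(0)}=\sum_tf_t\lambda^t .
\]
Since $b_j\perp b_{j+1}$, we have $f^{(j)}(0)=L^jb_j$. For $t\le T$, let $y_t=(f_t,\dots,f_0,0,\dots,0)\in(\R^m)^{T+1}$, and let $r_t$ be the Gram--Schmidt residuals of these vectors. Then $\|r_t\|=\min_{c(0)=1}\|[cf]_t\|_2$ is nondecreasing in $t$.

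We first bound the residuals from below. Each $\lambda^{g_i}U_i^{-1}D_i^{-1}$ is a matrix polynomial of norm at most $1+1/L$ on the unit circle. For large $\mu$, their ordered product over $i<j$ is thus a polynomial $\Theta_j$ of norm at most $2$ there, and $\Theta_jf=\lambda^{\tau_j}f^{(j)}$. If $c(0)=1$, the coefficient of $\lambda^{\tau_j}$ in $\Theta_j[cf]_{\tau_j}$ is $L^jb_j$. By Parseval's identity,
\begin{equation}\label{eq:res}
\|r_t\|\ge L^j/2\qquad(\tau_j\le t\le T).
\end{equation}

Next, we bound the coefficients of $f$. Expand $f$ into $2^J$ terms by choosing one summand from each $U_j$. Consider a nonzero term in which the identity is chosen exactly at the indices $j_0<\dots<j_{q-1}$. It is a monomial whose coefficient has norm $L^q$. After the summand of $U_j$ has acted, the vector is parallel to $b_{j+k}$, where $k$ counts the identity choices made so far. Hence $D_{j_i}$ contributes $\lambda^{g_{j_i}}$ unless $q-i$ is divisible by $m$. As $j_i\ge i$, for $q\ge1$ the degree of the term is at least
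\[
\tau_q-\sum_{l\ge1}g_{q-lm}=\tau_{q-1}+1 .
\]
The term with $q=0$ is the constant $b_0$. By \eqref{eq:res}, every term of degree $t+1\le T$ therefore has norm at most $2L\|r_t\|$. Thus $\|f_{t+1}\|\le2^{J+1}L\|r_t\|$.

Finally, put $\Gamma=\sum_{t<T}f_{t+1}r_t^\top/\|r_t\|^2$. Then $\Gamma r_t=f_{t+1}$ for $t<T$, and $\|\Gamma\|\le2^{J+1}L\sqrt T=\mu$. On $(\R^m)^{T+1}$, let $S$ be the nilpotent block shift, let $B$ be the inclusion of the first block, and take $A=\gamma(S+B\Gamma)$. Here $\At=\gamma S$ and $\Bt=\gamma B\Gamma$, so $(A,B)\in\mathcal C(\mu)$. Starting from $x_0=y_0$, induction on \eqref{eq:loop} gives $x_t=\gamma^ty_t$ for $t\le T$. Hence $\|x_T\|\ge\gamma^TL^J/2\ge\mu^{J-O(1)}$.
\end{proof}

\begin{corollary}\label{cor:peak}
Fix $m\ge2$, $\kappa\ge1$ and $0<\gamma<1$. As $\mu\to\infty$,
\[
\frac{\log\mathcal P_{\rm DGR}(\mu)}{\log\mu}=\frac{\log\log\mu}{\log\rho_m}+O(\log\log\log\mu).
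\]
\end{corollary}

\begin{proof}
Let $T=\lceil(\log\mu)(\log\log\mu)^2\rceil$. Uniformly over $t\ge T$, we have $\nu_m(t)\log(2(t+1)M)=O(\log t\cdot\log(t\mu))=o(t)$. So Theorem~\ref{thm:dgr} gives $\|x_t\|\le\|x_0\|$ at these times when $\mu$ is large. At earlier times it gives the factor $\kappa(2(T+1)M)^{\nu_m(T)}$, which has at most the stated exponent. The lower bound is Proposition~\ref{prop:tight}.
\end{proof}

\section{Minimax Regulation}\label{sec:minimax}

In this section, we determine how much of the peak in Corollary~\ref{cor:peak} can be removed by a different regulator.

\begin{theorem}\label{thm:minimax}
Fix $m\ge2$, $\kappa\ge1$ and $0<\gamma<1$. As $\mu\to\infty$,
\[
\frac{\log\mathcal P_*(\mu)}{\log\mu}=(m+o(1))\frac{\log\log\mu}{\log\log\log\mu}.
\]
The upper bound is attained by a deterministic regulator under which $x_t\to0$ exponentially. For every randomized regulator, the lower bound holds with probability $1-o(1)$ on some pair in $\mathcal C(\mu)$ with $n=O(\log\mu)$.
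\end{theorem}

\subsection{A Lower Bound for Every Regulator}

Two lemmas are used alternately. The first will show that the signal $e$ must exceed the residuals $\zeta_t$ by a factor of about $\mu^m$. The second shows that the residuals later catch up. Write $W_t=\zeta_1\cdots\zeta_t$, which is a function of $e_1,\dots,e_t$.

\begin{lemma}\label{lem:integral}
For $m\ge2$ there is $C=C(m)\ge2$ such that, for all $t\ge1$ and $\varrho>0$,
\[
\int_{\max_{i\le t}\|e_i\|\le\varrho}W_t^{1-m}\,de_1\cdots de_t\le(C\varrho)^t .
\]
\end{lemma}

The proof is in the Appendix.

\begin{lemma}\label{lem:catch}
If $1\le s\le t$ and $X\ge\max\{1,\|[e]_t\|_1\}$, then $\zeta_t\ge4^{-t}X^{-s/t}\|e_s\|$.
\end{lemma}

\begin{proof}
Let $c$ attain \eqref{eq:zeta}, with $\deg c\le t$. Let $\varphi$ be the component of $[e]_t$ along a unit vector parallel to $e_s$. On the circle of radius $r=X^{-1/t}$,
\[
|c\varphi|\le\|[ce]_t\|_1+r^tX\|c\|_1\le\sqrt{2(t+1)}\,\zeta_t\le2^t\zeta_t .
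\]
By \eqref{eq:mahler}, $\mathcal M_r(c)\ge1$ and $\mathcal M_r(\varphi)\ge2^{-t}r^s\|e_s\|$. The claim follows by multiplicativity.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:minimax}]
As in \cite{chenhazan}, we draw the unknown parameters from a Gaussian distribution. Put
\[
T=\lfloor\log\mu/\log\log\mu\rfloor,\quad n=(m+1)(T+1),\quad L=\mu/n,\quad J=\log T,\quad R=\lceil J(\log J)^2\rceil .
\]
Take as state space the blocks of depths $0,\dots,T$ from \S\ref{sec:hist}, with $S$ truncated accordingly. Let $B=\iota$, $x_0=h_0$ and $A=\gamma(S+LB\Gamma)$, where $\Gamma\in\R^{m\times n}$ has independent standard normal entries. By Markov's inequality, $\|\Gamma\|\le n$ with probability at least $1-m/n$. In that event $(A,B)\in\mathcal C(\mu)$.

For $t\le T$ we have $x_t=\gamma^th_t$, with $e_{t+1}=L\Gamma h_t+\gamma^{-t-1}u_t$. Fix the random seed of the regulator. Then $e_1,\dots,e_t$ determine $h_0,\dots,h_t$, the input $u_t$, and $\Gamma h_s$ for $s<t$. By induction and rotation invariance, the restriction of $\Gamma$ to the orthogonal complement of $h_0,\dots,h_{t-1}$ is conditionally still standard Gaussian. So $e_{t+1}$ is conditionally Gaussian with covariance $L^2\zeta_t^2I$. The joint density of $e_1,\dots,e_{t+1}$ is thus at most $L^{-m(t+1)}W_t^{-m}$. By Lemma~\ref{lem:integral},
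\[
\mathbb E\Big[W_t\,;\ \max_{i\le t+1}\|e_i\|\le\varrho\Big]\le L^{-mt}(C\varrho)^{t+m}.
\]
Apply Markov's inequality for every $1\le t<T$ and every power of two $\varrho\in[1,2L^J]$. There are $o(L)$ such pairs. With probability $1-o(1)$, all of them therefore satisfy
\begin{equation}\label{eq:good}
\max_{i\le t+1}\|e_i\|\le\varrho\quad\Longrightarrow\quad W_t\le L^{1-mt}(C\varrho)^{t+m}.
\end{equation}
We claim that on this event
\begin{equation}\label{eq:claim}
\log_L\|h_T\|\ge(m-o(1))\log T/\log\log T .
\end{equation}

If $\|[e]_T\|_1>L^J$, then $\|h_T\|\ge L^J/\sqrt T$ and \eqref{eq:claim} holds. Otherwise, define
\[
\beta_t=\log_L\max\{1,\|e_1\|,\dots,\|e_t\|\}\in[0,J],\qquad \bar N_t=t^{-1}\log_LW_t\ge0 .
\]
Use \eqref{eq:good} with $L^{\beta_{t+1}}\le\varrho<2L^{\beta_{t+1}}$. Since $J/R\to0$, we obtain, uniformly over $R\le t<T$,
\[
\beta_{t+1}\ge\bar N_t+m-o(1).
\]
On the other hand, $4^T=L^{o(1)}$. Lemma~\ref{lem:catch} and $\zeta_i\ge1$ then give
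\[
\log_L\zeta_i\ge\beta_s-J\min\{1,s/i\}-o(1)\qquad(1\le i,s\le T).
\]
When $Rs\le T$, averaging over $1\le i\le Rs$ yields
\[
\bar N_{Rs}\ge\beta_s-J(1+\log R)/R-o(1)=\beta_s-o(1).
\]
Consequently, $\bar N_{R(t+1)}\ge\bar N_t+m-o(1)$ whenever $t\ge R$ and $R(t+1)\le T$. Starting from $t=R$, this can be iterated $\lfloor\log T/\log(2R)\rfloor-1$ times. Since $\log R\sim\log\log T$ and $\|h_T\|\ge\zeta_T\ge L^{\bar N_t}$ for $t\le T$, we get \eqref{eq:claim}.

Finally, $L=\mu^{1-o(1)}$, $\gamma^T=\mu^{-o(1)}$ and $\log T\sim\log\log\mu$, so $\|x_T\|$ has at least the asserted exponent. All estimates are uniform in the regulator and its seed. By Fubini's theorem, some fixed $\Gamma$ with $\|\Gamma\|\le n$ gives this bound with probability $1-o(1)$ over the seed.
\end{proof}

\subsection{Boosting DGR by Probing}

We add $\gamma^{t}B^\dagger v_{t}$ to the DGR input $u_{t-1}$ with $\alpha=0$, where $v_t\in\Ran(B)$ is to be designed. Then
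\[
x_t=\At x_{t-1}+\gamma^te_t,\qquad e_t=v_t+\xi_t,\qquad \xi_t=\gamma^{-t}\Bt z_{t-1}.
\]
At time $t$ the regulator measures $e_t=\gamma^{-t}\Pi_{\Ran(B)}x_t$, and hence $\xi_t$. By Lemma~\ref{lem:lift}, whenever $c(0)=1$,
\begin{equation}\label{eq:xi}
\|\xi_t\|\le M\big(\|[c]_{t-1}\|_1+\|[ce]_{t-1}\|_1\big).
\end{equation}
The aim is to make all $m$ components of $e$ share a scalar factor $w$. The choice $c=1/w$ then removes this factor from $ce$ in \eqref{eq:xi}. The following notion lets us move each new error $\xi_t$ into $w$. Fix an orthonormal basis $b_1,\dots,b_m$ of $\Ran(B)$.

\begin{definition}
A \emph{$(d,\delta,\Omega)$-absorber} for a vector polynomial $p$ is a list of scalar polynomials $\omega_1,\dots,\omega_m$ with
\[
\|\omega_i\|_1\le\Omega,\qquad \|[\omega_ip]_d-b_i\lambda^d\|_1\le\delta .
\]
\end{definition}

For large $\mu$, we use the parameters
\begin{gather*}
T=\lceil(\log\mu)(\log\log\mu)^2\rceil,\qquad k=\lceil\log T/(\log\log T)^2\rceil,\qquad R=2k+5,\qquad K=24mTM,\\
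\eta=K^{-m/k}/T,\qquad \Delta_0=K^{m(m+5)+1}/\eta,\qquad \Delta_1=TK^m/\eta,\qquad a=(2\Delta_0)^{2R}.
\end{gather*}
In particular, $k\ge2$, $\eta\le1/2$ and $\Delta_1\le\Delta_0$. The regulator works in epochs, each described by Algorithm~\ref{alg:epoch}.

\begin{algorithm}[ht]
\caption{One probing epoch}\label{alg:epoch}
\begin{algorithmic}[1]
\State \textbf{Input:} a start time $s$, a vector polynomial $P$, an amplitude $\Delta$, and a $(d,\delta,\Omega)$-absorber $(\omega_i)$ for $[e]_{s-1}$
\State Set $w=1+\Delta\lambda^s$ and $p=P$
\For{$t=s,\dots,\min\{Rs-1,T\}$}
\State Apply $v_t=(wp)_t$ and measure $\xi_t=e_t-v_t$
\State Set $\omega=\sum_i(b_i^\top\xi_t)\,\omega_i$ and $r=[\omega e]_d-\xi_t\lambda^d$
\State Update $w\gets w+\lambda^{t-d}\omega$ and $p\gets p-\lambda^{t-d}r$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:epoch}
Suppose that the input of Algorithm~\ref{alg:epoch} and a number $Z$ satisfy
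\[
s>2d,\quad \delta\le8/K,\quad [P]_{s-1}=[e]_{s-1},\quad Z\ge\max\{a,\|P\|_1\},\quad 1+KZ\Omega/8\le\eta\Delta,\quad \Delta\le\Delta_0 .
\]
\begin{enumerate}
\item[(i)] After each step $t$, we have $[e]_t=[wp]_t$, $[p]_d=[e]_d$, and
\[
\|p-P\|_1\le KZ\delta/8,\qquad \|w-\Delta\lambda^s\|_1\le\eta\Delta .
\]
Consequently, $\|p\|_1\le2Z$ and $\|[e]_t\|_1\le3\Delta Z$.
\item[(ii)] Suppose that the epoch reaches time $Rs-1$, and that the final $p$ has a $(d',\delta',\Omega')$-absorber with $d'\le2s$. From it one can compute a $(d'+ks,\ \delta'+2\eta^k\Omega'Z,\ 2\Omega'/\Delta)$-absorber for $[e]_{Rs-1}$. Moreover, $Rs>2(d'+ks)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove (i) by induction, together with $\|\xi_t\|\le3MZ$ for $t\ge s$. The assertions of (i) hold initially, with $t=s-1$. All updates have order at least $s-d>s/2>d$. Hence $[w]_d=1$ and $[p]_d=[e]_d$ throughout.

Before step $t$, the polynomial $1-w$ has order greater than $s/2$, and $\|1-w\|_1\le2\Delta_0$. Since $t<Rs$, the geometric series for $c=1/w$ gives
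\[
\|[c]_{t-1}\|_1\le\sum_{i<2R}(2\Delta_0)^i\le a\le Z .
\]
Also $[ce]_{t-1}=[p]_{t-1}$, so \eqref{eq:xi} gives $\|\xi_t\|\le3MZ$. The sum of $|b_i^\top\xi_{t'}|$ over all $i$ and $s\le t'\le t$ is then at most $3mTMZ=KZ/8$. This proves both norm bounds after the update. Since $2(t-d)>t$, the update changes $wp$, modulo $\lambda^{t+1}$, by
\[
\lambda^{t-d}[\omega p-wr]_d=\lambda^{t-d}([\omega e]_d-r)=\xi_t\lambda^t .
\]
Thus $[wp]_t=[e]_t$ after the update, and (i) follows.

For (ii), put $y=\lambda^s-w/\Delta$, so that $\|y\|_1\le\eta$. As in Weierstrass division, we divide by the dominant monomial of $w$. The polynomial
\[
\chi=\Delta^{-1}\sum_{i<k}\lambda^{s(k-1-i)}y^i
\]
satisfies $\chi w=\lambda^{ks}-y^k$ and $\|\chi\|_1\le2/\Delta$. Let $(\omega_i')$ be the absorber for $p$, and put $d''=d'+ks\le(k+2)s<Rs/2$. By (i),
\[
[\chi\omega'_ie]_{d''}=\lambda^{ks}[\omega_i'p]_{d'}-[y^k\omega'_ip]_{d''}.
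\]
The last term has norm at most $2\eta^k\Omega'Z$, so $(\chi\omega_i')$ is the required absorber.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:minimax}]
\emph{Initialization.} Let $\sigma_i=aK^{(m+3)i}$. Apply $v_i=\sigma_ib_i$ for $1\le i\le m$, and $v_i=0$ for $m<i\le2m$. Put $q_t=1+\|[e]_t\|_1$. By \eqref{eq:xi} with $c=1$, we have $\|\xi_t\|\le Mq_{t-1}$ and $q_t\le2Mq_{t-1}+\|v_t\|$. Hence
\[
q_i\le2\sigma_i\quad(0\le i\le m),\qquad q_{2m}\le a':=aK^{m(m+4)} .
\]
The polynomials $\lambda^{m-i}/\sigma_i$ form an $(m,K^{-m-2},1/a)$-absorber for $[e]_{2m}$, because their errors are at most $2Mq_{i-1}/\sigma_i\le K^{-m-2}$.

\emph{Epoch $0$.} Run Algorithm~\ref{alg:epoch} with this absorber, start time $s_0=2m+1$, amplitude $\Delta_0$, and
\[
P=[e]_{2m}+\sum_{i=1}^ma'K^ib_i\lambda^{2m+i}.
\]
The hypotheses of Lemma~\ref{lem:epoch} hold with $Z_0=2a'K^m$, since $KZ_0/(8a)=\eta\Delta_0/4$. Part (i) gives $\|p-P\|_1\le a'$. The polynomials $\lambda^{m-i}/(a'K^i)$ therefore form a $(3m,2/K,\Omega')$-absorber for the final $p$, where $\Omega'=1/(a'K)$. Indeed, their errors are at most $(2+\sum_{l=1}^{i-1}K^l)/K^i\le2/K$. Note that $\Omega'Z_0=2K^{m-1}$. Part (ii) supplies the absorber for the next epoch.

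\emph{Later epochs.} For each $j\ge1$ with $s_j=R^js_0\le T$, run Algorithm~\ref{alg:epoch} from time $s_j$. Use $P=[e]_{s_j-1}$, amplitude $\Delta_1$, and the $(d_j,\delta_j,\Omega_j)$-absorber supplied by the preceding epoch. Since $[p]_{d_j}=[e]_{d_j}$, the same absorber serves for $p$ in Lemma~\ref{lem:epoch}(ii).

Set $Z_j=3\Delta_0Z_0(3\Delta_1)^{j-1}$. We verify the hypotheses of Lemma~\ref{lem:epoch} by induction on $j$. The preceding epoch gives $s_j>2d_j$ and $\|P\|_1\le Z_j$. Each epoch multiplies the product $\Omega Z$ by $6$, so
\[
\Omega_jZ_j=2\cdot6^jK^{m-1}\le TK^{m-1},\qquad 1+KZ_j\Omega_j/8\le TK^m=\eta\Delta_1 .
\]
Each use of part (ii) adds at most $2\eta^kTK^{m-1}\le2/(TK)$ to the error, so $\delta_j\le4/K$. This completes the induction.

\emph{The peak.} There are at most $\log T/\log R$ later epochs. Thus
\[
\|[e]_T\|_1\le3\Delta_0Z_0\,(3\Delta_1)^{\log T/\log R}.
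\]
Here $\Delta_0Z_0=\mu^{O(R)}$ and $3\Delta_1=\mu^{m+o(1)}$. Also $R=o(\log T/\log\log T)$, $\log R\sim\log\log T$ and $\log T\sim\log\log\mu$. Lemma~\ref{lem:lift} now gives the asserted bound on $\|x_t\|$ for $t\le T$. It also gives
\[
\|x_T\|\le\mu^{-\log(1/\gamma)(\log\log\mu)^2+O(\log\log\mu)}.
\]
At time $T$, discard the data and restart plain DGR from $x_T$. By Corollary~\ref{cor:peak}, the state norm stays below $1$ from then on when $\mu$ is large. By Theorem~\ref{thm:dgr}, it tends to zero exponentially.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have bounded the DGR trajectory of every noiseless regularizable system in terms of the input rank, a decay bound for $\At$, and the norm of $\Bt$. For a fixed input rank $m\ge2$ and a fixed decay bound, we have also found the leading exponents, as $\mu\to\infty$, of the worst-case peak of DGR and of the minimax peak. Their ratio is unbounded, so DGR is not minimax optimal on these classes.

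This ratio grows only like $\log\log\log\mu$. The probing regulator identifies the limit of what is possible, and we do not propose it as a practical replacement for DGR. Our lower bounds use state dimensions that grow with $\mu$, and the exact multi-input exponents in a fixed dimension are not determined here. Process noise and an unknown input matrix also remain to be treated.

\appendix[Proof of Lemma~\ref{lem:integral}]

We first compute an integral over signals with $m-1$ components, one coefficient at a time. This resembles the use of Schur parameters to compute volumes of coefficient regions \cite{fam}. Let $c=\sum_{i=1}^tc_i\lambda^i$ with $c_i\in\R^{m-1}$, and form $h_i,\zeta_i,V_i$ and $W_t(c)$ from $c$ as before. Let $\mathcal W=\spn\{h_0,\dots,h_{t-1}\}$.

The space $\mathcal W+\Ran(\iota)$ is the orthogonal sum of the depth-zero block and $S\spn\{h_0,\dots,h_{t-2}\}$. Hence the distance from $h_t$ to this space is $\zeta_{t-1}$. Likewise, $h_0,\dots,h_{t-1}$ together with the columns of $\iota$ have volume $V_{t-1}$. So the columns of $\Pi_{\mathcal W^\perp}\iota$ have volume $V_{t-1}/V_t=1/\zeta_{t-1}$. With $c_1,\dots,c_{t-1}$ fixed, it follows that
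\[
\zeta_t^2=\zeta_{t-1}^2+\|y\|^2,
\]
where $y\in\R^{m-1}$ is an affine function of $c_t$ with absolute Jacobian $1/\zeta_{t-1}$. Therefore
\[
\int\zeta_t^{-m}\,dc_t=\zeta_{t-1}\int_{\R^{m-1}}\frac{dy}{(\zeta_{t-1}^2+\|y\|^2)^{m/2}}=C_0:=\int_{\R^{m-1}}\frac{dy}{(1+\|y\|^2)^{m/2}}<\infty .
\]
By induction on $t$,
\begin{equation}\label{eq:exact}
\int W_t(c)^{-m}\,dc=C_0^t .
\end{equation}

Now let $e=\sum_{i=1}^te_i\lambda^i$ have any number of components, with histories $h_i$. The unit vector $h_0$ is orthogonal to the other histories, so $W_t(e)=\vol(h_1,\dots,h_t)$. For scalar $\varphi=\sum_{i=1}^t\varphi_i\lambda^i$, we have $\|\sum_i\varphi_ih_{t+1-i}\|^2=\|\varphi\|_2^2+\|[\varphi e]_{t+1}\|_2^2$. The Gaussian integral formula gives
\begin{equation}\label{eq:gauss}
W_t(e)^{-1}=\int_{\R^t}\exp\big(-\pi\|\varphi\|_2^2-\pi\|[\varphi e]_{t+1}\|_2^2\big)\,d\varphi .
\end{equation}
Take $e$ with components $e^1,\dots,e^m$. Apply \eqref{eq:gauss} $m-1$ times, with integration variables $c^1,\dots,c^{m-1}$, and drop the factors $\exp(-\pi\|c^i\|_2^2)$. On the domain in the lemma, $\|e\|_2^2\le t\varrho^2$. The integral there is thus at most
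\[
\exp(\pi t)\iint\exp\Big(-\pi\varrho^{-2}\|e\|_2^2-\pi\sum_{i=1}^{m-1}\sum_{j=1}^m\|[c^ie^j]_{t+1}\|_2^2\Big)\,dc\,de .
\]
Replacing $(e,c)$ by $(\varrho e,c/\varrho)$ removes $\varrho$ from the integrand and produces the factor $\varrho^{mt-(m-1)t}=\varrho^t$. By Tonelli's theorem we may integrate over $e$ first. By \eqref{eq:gauss} with the roles exchanged, each $e^j$ contributes $W_t(c)^{-1}$. Then \eqref{eq:exact} gives the bound $(\exp(\pi)C_0\varrho)^t$, as required.\hfill$\square$

\end{document}
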